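# The Square-Root Barrier for Recursive Learning of Nonlinear Dynamical Systems without Bounded Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a recursive algorithm can predict a sigmoid recurrent system when the data are neither independent nor bounded. Zhang and Zhang obtained regret $O(\log T)$ for bounded outputs, but only $o(T)$ in general. We show that the optimal regret exponent in the general case is exactly $1/2$. For every deterministic predictor that carries $t^{o(1)}$ bits from one step to the next, there is a fixed stable system with two states and one input on which the regret exceeds $T^{1/2-o(1)}$ infinitely often, almost surely. The noise is a martingale difference sequence with bounded conditional moments of all orders. A gradient recursion with $O(\log t)$ bits attains this exponent. The obstruction is memory, since on the same systems $t^{\varepsilon}$ bits give regret $O(T^{\varepsilon})$ for every $\varepsilon>0$. We also obtain the exponent $1/2$ for a saturated system with Gaussian noise and bounded feedback inputs, and a polynomial lower bound for randomized predictors. The proofs rest on a randomly weighted Lyapunov function built from the predictor's own value functions.

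## I. INTRODUCTION

Adaptive predictors are usually recursive: each observation updates a fixed number of registers and is then discarded. For linear systems this costs nothing, because recursive least squares reproduces the batch estimate. This paper asks what it costs for the recurrent system

$$x_{t+1}=\sigma(Ax_t+Bu_t)+w_{t+1},\tag{1}$$

where $x_t$ is the observed state, $u_t$ the input, $w_t$ the noise, $\sigma$ an entrywise activation, and $[A,B]$ is unknown.

For linear models, least squares has logarithmic regret without any excitation condition ([2], [3]). Lai and Zhu [4] obtained this rate for nonlinear least squares under persistent excitation (PE). Recursions that need no PE were developed for saturated observations in [5] and for nonlinear dynamics in [1], [6]. In particular, [1] treats (1) as a main example, and gives regret $O(\log T)$ for bounded outputs and $o(T)$ otherwise. Gradient methods give roughly $\sqrt T$ for monotone links [7] or under weak convexity [8]. Li [9] proves polynomial rates for nonlinear least squares and shows that they are sharp for that estimator. These results leave open whether a better recursion could keep the logarithmic rate when the outputs are unbounded.

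A second line of work concerns learning with limited memory, and goes back to [10]. Lower bounds are known for parity learning [11], linear regression [12], finding a biased coordinate [13], and the needle problem [14]. For prediction with experts, [15]–[17] show that adaptive opponents increase the memory required. Opponents who see the memory itself are studied in [18]. The bounds in [11]–[17] are driven by a large dimension, alphabet or number of experts, and the adaptive ones let the opponent choose the losses. In (1) the dimension is fixed and the conditional mean always follows the model.

Starting from the gap in [1, Theorem 1], we make the following contributions:

- We prove that every deterministic predictor with subpolynomial memory has regret exponent at least $1/2$ on some system (1) with the logistic activation. The bound holds almost surely for one fixed parameter, and it is attained.
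- We prove the same bound for a saturation nonlinearity with i.i.d. Gaussian noise, using only a bounded feedback input.
- We prove a polynomial lower bound for predictors with private randomness. Its exponent tends to $1/2$ as the state dimension grows.

## II. PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\|\cdot\|_1$ for the $\ell_1$ norm, $\mathbf 1$ for the all-ones vector, $\mathbb I\{\cdot\}$ for an indicator, and $[N]=\{1,\dots,N\}$. For a distribution $K$ and a function $f$, $Kf$ is the mean of $f$ under $K$. Also $\chi^2(K'\|K)=K\big[(dK'/dK-1)^2\big]$.

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d=n+m$, $z_t=[x_t^\top,u_t^\top]^\top$ and $\theta^*=[A,B]$. All signals are adapted to a filtration $\{\mathcal F_t\}$. As in [1], the regret of predictions $\hat x_{t+1}$ is

$$R_T=\sum_{t=0}^{T-1}\|\sigma(\theta^*z_t)-\hat x_{t+1}\|^2 .$$

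We define the *regret exponent* by

$$\kappa=\limsup_{T\to\infty}\frac{\log(1+R_T)}{\log T}.$$

**Definition 1 (Recursive predictor).** Let $S(t)$ be a nondecreasing sequence of integers. A deterministic predictor with memory $S$ consists of an initial value $\zeta_0$ and measurable maps $F_t$ such that

$$(\hat x_{t+1},\zeta_{t+1})=F_t(\zeta_t,z_t),\qquad \zeta_t\in\{0,1\}^{S(t)}.$$

In a randomized predictor, the maps also depend on a random seed of unlimited length, which is not counted as memory.

We work under the following assumptions.

**Assumption 1 (Parameter).** $\|\theta^*\|\le D$ for a known $D>0$.

**Assumption 2 (Noise).** $\mathbb E[w_{t+1}\mid\mathcal F_t]=0$, and $\sup_t\mathbb E[\|w_{t+1}\|^\eta\mid\mathcal F_t]<\infty$ a.s. for some $\eta>2$.

**Assumption 3 (Input).** $u_t=\pi(x_t)+\epsilon_t$, where $\pi$ is Lipschitz and $\{\epsilon_t\}$ is uniformly bounded.

**Assumption 4 (Activation).** $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $1$-Lipschitz.

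**Remark 1.** Definition 1 allows unlimited computation and a free clock, and the prediction need not come from a parameter estimate. It covers gradient, Newton-type and extended Kalman recursions, including Algorithm 1 of [1], whenever their registers have $t^{o(1)}$ bits. Some restriction on the registers is necessary, because one exact real number can encode the whole past.

**Example 1 (Logistic dynamics).** Take $\sigma(x)=1/(1+e^{-x})$, as in [1, Example 2]. The ratio of secant slopes to tangent slopes of $\sigma$ is unbounded. Hence both curvature constants in [1, Assumption 4] must be allowed to depend on the size of the data. We do not use that assumption.

**Example 2 (Saturated dynamics).** Take $\sigma(x)=\min\{\max\{x,0\},1\}$.

## III. MAIN RESULTS

We first record what can be achieved, and then state the lower bounds, which are the new results. The benchmark is a quantized online form of the GLM-tron of [7].

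> **Algorithm 1 (Quantized gradient predictor).** Let $Q_t$ round each entry toward zero to a multiple of $(t+1)^{-2}$, and let $\Pi$ be the projection onto $\{\|\theta\|\le D\}$. Put $\tilde z_t=Q_t(z_t)\,\mathbb I\{\|z_t\|\le t+1\}$ and $a_t=1/(\sqrt{t+1}\log(t+2))$. Starting from $\hat\theta_0=0$, set
> $$\hat x_{t+1}=\sigma(\hat\theta_t\tilde z_t),\qquad \hat\theta_{t+1}=Q_{t+1}\Big(\Pi\big\{\hat\theta_t+a_t(x_{t+1}-\hat x_{t+1})\tilde z_t^\top\big\}\Big).$$
> Only $(\hat\theta_t,\tilde z_t)$ is carried to time $t+1$, which takes $O(\log t)$ bits.

**Proposition 1.** *Let Assumptions 1–4 hold.*

*(i) Algorithm 1 satisfies $R_T=o(\sqrt T\log T)$ a.s.*

*(ii) In Example 1, let $L(t)\in[2,t+2]$ be a given nondecreasing sequence such that, a.s., $\|z_t\|\le L(t)$ for all large $t$. Then there is a deterministic predictor for which $S(T)$ and, almost surely, $R_T$ are both $O\big((L(2T)\log T)^{2d+2}\big)$.*

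The proof uses standard arguments and is given in the Appendix. Our main result shows that the exponent in (i) cannot be improved.

**Theorem 1.** *Consider Example 1 with any $n\ge2$, $m\ge1$, $D>0$ and $\eta>2$. There is a Lipschitz policy $\pi$, depending only on $n$ and $m$, such that the following holds with $\epsilon_t\equiv0$. For every deterministic predictor with memory $S(t)=t^{o(1)}$, there are a parameter and a noise sequence satisfying Assumptions 1 and 2 for which*

$$\kappa\ge\tfrac12\quad\text{a.s.}\tag{2}$$

*The conditional moments of the noise of every order are bounded, and the bound for order $\eta$ depends only on $n$ and $\eta$.*

*If $S(t)=O(\log^\nu t)$ with $\nu\ge1$, and $0<\gamma<\frac{n-1}{n-1+2\nu}$, then the noise can be chosen so that $\mathbb E[\exp(\|w_{t+1}\|^\gamma)\mid\mathcal F_t]$ is also bounded, by a constant depending only on $n$.*

**Remark 2.** The closed loop in Theorem 1 is $\rho$-stable in the sense of [1], with $\rho=1/4$. Thus, for this example, boundedness of the outputs cannot be removed from the logarithmic bound of [1], whichever finite-precision recursion is used. With $O(\log t)$ bits, the barrier appears for every stretched-exponential tail $\gamma<1$ once $n$ is large enough.

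**Remark 3.** When all conditional moments are bounded, the conditional Borel–Cantelli lemma allows $L(t)=2+t^{\varepsilon'}$ in Proposition 1(ii), for any $\varepsilon'\in(0,1)$. On this class of noises, the optimal exponent is therefore $1/2$ with memory $t^{o(1)}$, and at most $\varepsilon$ with memory $O(t^\varepsilon)$. For a stretched-exponential tail, a sufficiently high power of $\log t$ as memory gives polylogarithmic regret. There is no conflict with logarithmic regret for online logistic regression [21]. Bernoulli noise dies out where the sigmoid saturates, whereas additive noise need not.

In Theorem 1, the conditional law of the noise depends on the past outputs. For hard saturation, feedback through the input is enough.

**Theorem 2.** *Consider Example 2 with $n=1$, $m=3$, $\pi=0$ and i.i.d. standard normal noise. For every deterministic predictor with memory $t^{o(1)}$, there are a parameter satisfying Assumption 1 and a control law $u_t=\epsilon_t(\zeta_t)$ with $\|u_t\|\le5$ for which (2) holds.*

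Finally, private randomness does not restore the logarithmic rate.

**Theorem 3.** *Consider the setting of Theorem 1 and a randomized predictor with memory $t^{o(1)}$. There are a parameter and a noise sequence satisfying Assumptions 1 and 2 such that $\{x_t\}$ is a time-inhomogeneous Markov chain independent of the seed, and*

$$\kappa\ge\frac{n-1}{2(n-1+\eta)}\quad\text{a.s.}$$

## IV. PROOF OF MAIN RESULTS

We use $N$ parameters and $N$ large states such that the $j$-th state activates the neuron only under the $j$-th parameter. Such "star" configurations are familiar from active learning and the eluder dimension ([19], [20]). The main work is to show that a star only slightly larger than the memory already forces regret near $\sqrt T$. We do this first for an abstract experiment.

The experiment has $H$ rounds, a finite state set $\Omega$, hypotheses $i\in[N]$ and probes $j\in[N]$. A *node* is a pair $(k,\omega)$ with $0\le k\le H$ and $\omega\in\Omega$. At each node with $k<H$ we are given distributions $K_j^0,K_j^1$ on $\Omega$ and costs $c_{ij}\ge0$. For a fixed $q>0$, they satisfy

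$$|K_j^1-K_j^0|\le\tfrac1{16}K_j^0,\qquad \chi^2(K_j^1\|K_j^0)\le4q,\qquad c_{ij}+c_{jj}\ge q\quad(i\ne j),\tag{3}$$

where the first inequality is pointwise. Under hypothesis $i$, probe $j$ produces a next state with law $K_{ij}$, equal to $K_j^1$ if $i=j$ and to $K_j^0$ otherwise. There are two modes.

- **Mode A.** A rule selects the probe as a function of the node, and the round costs $c_{ij}$.
- **Mode B.** The probes are independent and uniform, and the round costs $N^{-1}\sum_jc_{ij}$. This is a prediction analogue of the problems in [13], [14].

Fix $r\ge1$, and let $C$ be the total cost of the remaining rounds. Define $U_i(k,\omega)\in[0,1]$ as the mean of $e^{-C/r}$ under hypothesis $i$ when starting from $(k,\omega)$, minimized over rules in mode A. Put $\Lambda=\log(2H|\Omega|)$.

**Lemma 1.** *There is an absolute constant $c_1\in(0,1/8]$ with the following property. Let $0<\alpha<1$, and suppose that*

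$$\alpha N\ge15\Lambda\quad\text{and}\quad r\le\frac{\alpha\sqrt{qH}}{100N^{3/2}}\qquad\text{in mode A,}\tag{4}$$

$$r\le c_1\alpha^2\min\{N/\Lambda^2,\ qH/N\}\qquad\text{in mode B.}\tag{5}$$

*Then $N^{-1}\sum_iU_i(0,\omega_0)\le6\alpha$ for every $\omega_0\in\Omega$.*

*Proof.* Suppose that $\sum_iU_i(0,\omega_0)>6\alpha N$. We give the hypotheses random weights and show that the best node must encode more about these weights than the number of nodes allows.

*Step 1: the Lyapunov function.* Let $\lambda_1,\dots,\lambda_N$ be independent. In mode A they are uniform on $\{\lambda_0,1\}$, where $\lambda_0=\alpha/(1024rN^2)$. In mode B they are uniform on $\{1,2\}$. With $\delta=4N/H$, define

$$\Phi(k,\omega)=\sum_i\lambda_i\Big(U_i(k,\omega)+\tfrac12U_i(k,\omega)^2\Big)-\delta k .$$

Since $\Phi(H,\cdot)\le-N$ and $\Phi(0,\omega_0)\ge0$, every maximizer of $\Phi$ has $k<H$.

In mode A, symmetry gives $\Phi(0,\omega_0)>3\alpha N$ with probability at least $1/2$, and $\Phi\le\frac32\sum_iU_i$ at every node. In mode B, we always have $\Phi(0,\omega_0)>6\alpha N$ and $\Phi\le3\sum_iU_i$. So in both modes, with probability at least $1/2$, a maximizer has $\sum_iU_i>2\alpha N$. At such a node, the set

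$$\mathcal L=\{i:U_i\ge\alpha\}$$

has at least $\alpha N$ elements. Both (4) and (5) imply $\alpha N\ge2$.

Now fix a node $(k,\omega)$ with $k<H$ and $|\mathcal L|\ge\alpha N$, and let $\mathcal E$ be the set of weight vectors for which it maximizes $\Phi$. There are at most $H|\Omega|$ such nodes. A contradiction therefore follows once we prove

$$\mathbb P(\lambda\in\mathcal E)<e^{-\Lambda}.\tag{6}$$

We may assume that $\mathcal E$ is nonempty.

*Step 2: consequences of maximality.* Write $U_i=U_i(k,\omega)$, and define

$$\Delta_i(\omega')=U_i(k+1,\omega')-U_i,\qquad G_{ji}=(1+U_i)(K_j^1-K_j^0)\Delta_i .$$

The matrix $G$ does not depend on $\lambda$. For $\lambda\in\mathcal E$, the inequality $\Phi(k+1,\cdot)\le\Phi(k,\omega)$ reads

$$W:=\delta-\sum_i\lambda_i(1+U_i)\Delta_i\ \ge\ \tfrac12\sum_i\lambda_i\Delta_i^2\ \ge\ 0\quad\text{on }\Omega .$$

Since $(G\lambda)_j=-(K_j^1-K_j^0)W$, the first condition in (3) gives

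$$|(G\lambda)_j|\le\tfrac1{16}K_j^0W.\tag{7}$$

The second condition and the Cauchy–Schwarz inequality give $G_{ji}^2\le16qK_j^0\Delta_i^2$. Hence

$$\sum_i\lambda_iG_{ji}^2\le32q\,K_j^0W.\tag{8}$$

Moreover, $K_{ij}$ differs from $K_j^0$ only for $i=j$, so

$$K_j^0W=\delta+\lambda_jG_{jj}-\sum_i\lambda_i(1+U_i)K_{ij}\Delta_i.\tag{9}$$

*Step 3: mode A.* Dynamic programming gives $U_i\le e^{-c_{ij}/r}K_{ij}U_i(k+1,\cdot)$ for all $i$ and $j$. Thus $K_{ij}\Delta_i\ge U_ic_{ij}/r\ge0$.

Let $j\in\mathcal L$. In the sum in (9), keep only the terms of $j$ and of one other element of $\mathcal L$. By (3) they add up to at least $\lambda_0\alpha q/r$, and by (4) this is at least $2\delta$. Therefore

$$K_j^0W+\frac{\lambda_0\alpha q}{2r}\le\lambda_jG_{jj},\qquad j\in\mathcal L,\ \lambda\in\mathcal E.\tag{10}$$

In particular $G_{jj}>0$. If $\lambda_j=\lambda_0$, then (10) gives $G_{jj}\ge\alpha q/(2r)$. If also $\lambda_i=1$, then (8) and (10) give

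$$G_{ji}^2\le32q\lambda_0G_{jj}\le\frac{64\lambda_0r}{\alpha}G_{jj}^2=\Big(\frac{G_{jj}}{4N}\Big)^2.\tag{11}$$

Draw an arc $j\to i$ whenever $j\in\mathcal L$, $i\ne j$ and $|G_{ji}|>G_{jj}/(4N)$. Choose a maximal family of vertex-disjoint arcs, and let $V$ be the set of their endpoints. Neither the graph nor $V$ depends on $\lambda$.

Suppose first that the family has at least $|\mathcal L|/4$ arcs. By (11), no arc can have $(\lambda_j,\lambda_i)=(\lambda_0,1)$ when $\lambda\in\mathcal E$. Independence gives $\mathbb P(\lambda\in\mathcal E)\le(3/4)^{|\mathcal L|/4}$.

Otherwise $|V|<|\mathcal L|/2$. For $j\in\mathcal L\setminus V$, every arc leaving $j$ ends in $V$. By (7) and (10) we have $|(G\lambda)_j|\le G_{jj}/16$, and so

$$\Big|\lambda_j+\sum_{i\in V}\frac{G_{ji}}{G_{jj}}\lambda_i\Big|\le\frac1{16}+\frac14=\frac5{16}.$$

The two possible values of $\lambda_j$ differ by more than $5/8$. Hence, within $\mathcal E$, the weights on $V$ determine all the weights on $\mathcal L\setminus V$. This gives $\mathbb P(\lambda\in\mathcal E)\le2^{-|\mathcal L|/2}$.

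In both cases the probability is at most $(3/4)^{15\Lambda/4}<e^{-\Lambda}$, which proves (6).

*Step 4: mode B.* The recursion for $U_i$ now gives $\sum_jK_{ij}\Delta_i\ge U_i\sum_jc_{ij}/r$. By (3), $\sum_{i,j\in\mathcal L}c_{ij}\ge q|\mathcal L|$, and by (5), $\delta\le\alpha^2q/(2r)$. Put $\Gamma=\sum_j|G_{jj}|$. Summing (9) over $j$ yields

$$\sum_jK_j^0W+\frac{\alpha^2qN}{2r}\le2\Gamma .$$

Together with (7) and (8), this shows that $\|G\lambda\|_1\le\Gamma/8$ for all $\lambda\in\mathcal E$, and that $\|G\|^2\le64q\Gamma$. It follows that

$$\frac{\Gamma^2}{\|G\|^2}\ge\frac{\Gamma}{64q}\ge\frac{\alpha^2N}{256r}\ge\frac{\Lambda^2}{256c_1}.$$

Let $\lambda'$ be an independent copy of $\lambda$. Put $\xi=\lambda-\lambda'$ and $J=\operatorname{diag}(\operatorname{sign}G_{jj})$. Then $\mathbb E\,\xi^\top JG\xi=\Gamma/2$. If both copies lie in $\mathcal E$, however, then $\xi^\top JG\xi\le\|G\xi\|_1\le\Gamma/4$. Lemma 3 in the Appendix gives

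$$\mathbb P(\lambda\in\mathcal E)^2\le2\exp\big(-c\Lambda/(64\sqrt{c_1})\big)$$

for small $c_1$. Since $\Lambda\ge\log2$, this implies (6) when $c_1$ is small enough. ∎

We next realize the experiment inside Example 1. Write a state as $x=s\mathbf 1+[0,v^\top]^\top$, with $s\in\mathbb R$ and $v\in\mathbb R^{n-1}$. Let the first component of the policy be

$$\pi^{(1)}(x)=\frac{\|v\|^2}{\max\{|s|,\|v\|\}},\qquad \pi^{(1)}(0)=0,$$

and let the other components vanish. As a function of $(|s|,\|v\|)$, this is continuous and piecewise smooth with partial derivatives bounded by $2$. Hence $\pi$ is Lipschitz.

For $\tau\in[1,2]^{n-1}$, let every row of $\theta(\tau)$ be the linear form

$$z\mapsto c_0\big(-s+2\tau^\top v-\|\tau\|^2u^{(1)}\big),$$

where $c_0\in(0,1]$ is small enough that $\|\theta(\tau)\|\le D$ for all $\tau$. In closed loop, $\sigma(\theta(\tau)z)=\mu_\tau(x)\mathbf 1$ for a scalar $\mu_\tau(x)$.

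Call $\pm8\cdot\mathbf 1$ the *rest states*, and take $x_0=8\cdot\mathbf 1$. At a rest state, $\mu_\tau$ does not depend on $\tau$. For $|\mu|\le8$, let $\mathcal B(\mu)$ give the two rest states the probabilities $(1\pm\mu/8)/2$, so that its mean is $\mu\mathbf 1$.

A *stage* runs between even times $t_0<T$ and consists of $H=(T-t_0)/2$ rounds of two steps. It is specified by points $\tau_1,\dots,\tau_N\in[1,2]^{n-1}$, numbers $L\ge4$ and $0<p\le1/L$, and a way of choosing the probes. Its *burst states* $b_j^\pm$ have coordinates $(s,v)=(L,\pm L\tau_j/\|\tau_j\|^2)$. Substitution gives

$$\mu_\tau(b_j^\pm)=\sigma\big(-c_0L\,\|\tau\mp\tau_j\|^2/\|\tau_j\|^2\big).\tag{12}$$

A round with probe $j$ starts from a rest state $x_t$ and proceeds as follows.

1. The state $x_{t+1}$ equals each of $b_j^+$ and $b_j^-$ with probability $p$. Otherwise it is drawn from $\mathcal B\big((\mu_\tau(x_t)-2pL)/(1-2p)\big)$, whose argument has modulus at most $4$.
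2. The state $x_{t+2}$ is drawn from $\mathcal B(\mu_\tau(x_{t+1}))$.

Let $\mathcal F_t$ be generated by the seed, if any, and by the states and probes up to time $t$. Both steps have the conditional mean required by (1). So $w_{t+1}=x_{t+1}-\mu_\tau(x_t)\mathbf 1$ is a martingale difference sequence, and for every increasing $f\ge0$,

$$\mathbb E[f(\|w_{t+1}\|)\mid\mathcal F_t]\le f(9\sqrt n)+2p\,f(2\sqrt nL).\tag{13}$$

Every visited state has $|s|\ge4$, which gives the stability claim of Remark 2 in the maximum norm.

We write $\mathbb P_\tau$ for the law of the process. Up to any fixed time there are finitely many possible trajectories, and their probabilities are continuous in $\tau$. We use mode A for deterministic predictors. For randomized predictors we use mode B, with all draws independent of the seed. All cubes below are closed and have nonempty interior.

**Lemma 2.** *Let the stages up to time $t_0$ be given. Let $I\subset[1,2]^{n-1}$ be a cube on which the laws of the trajectory up to $t_0$ differ by at most $\alpha$ in total variation. Let $\tau_1,\dots,\tau_N$ be interior points of $I$ with mutual distances at least $g\in(0,1]$. Put*

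$$L=\frac{32n\log T}{c_0g^2},\qquad q=\frac p8,\qquad |\Omega|=2^{S(T)+1},$$

*where $0<p\le1/L$. If $r\ge1$ and the hypothesis of Lemma 1 holds, then there are a cube $I'\subset I$ and, in mode A, a probing rule such that*

$$\mathbb P_\tau(R_T<r/4-1)\le20\alpha+e^{-r/4}+1/T\qquad\text{for all }\tau\in I'.\tag{14}$$

*Proof.* Fix the seed, and take $\omega=(\zeta_t,x_t)$ as the state at the start of a round, with $\zeta_t$ padded to $S(T)$ bits.

Define the *ideal round* under hypothesis $i$ by replacing $\mu_\tau(b_i^+)$ with $1/2$, and the value of $\mu_\tau$ at every other burst state with $0$. It does not depend on $\tau$. Let $K_j^1$ and $K_j^0$ be the resulting laws of the next $\omega$ for $i=j$ and for $i\neq j$.

The likelihood ratio of the two laws of $(x_{t+1},x_{t+2})$ is $1\pm1/16$ on $\{x_{t+1}=b_j^+\}$ and is $1$ elsewhere. Their $\chi^2$-divergence is thus $p/256$. The next $\omega$ is a function of the node and this pair. Its likelihood ratio is therefore a conditional expectation of the one above, and the first two conditions in (3) hold.

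Let $\hat s_j$ be the first coordinate of the prediction made when $x_{t+1}=b_j^+$, clipped to $[0,1]$. It is determined by the node and $j$. Put

$$c_{ij}=p\big(\hat s_j-\tfrac12\mathbb I\{i=j\}\big)^2.$$

Since $y^2+(y-1/2)^2\ge1/8$, the third condition in (3) holds as well.

Apply Lemma 1, and average over the seed and the trajectory up to $t_0$ under one fixed parameter in $I$. For some $i$, the mean of $U_i$ at the start of the stage is at most $6\alpha$. Under every $\tau\in I$ it is then at most $7\alpha$. In mode A, use the rule that attains $U_i$ at every node.

Choose $I'\subset I$ around $\tau_i$ so small that $\|\tau-\tau_i\|\le g/2$ and $|\mu_\tau(b_i^+)-1/2|\le T^{-2}$ on $I'$. At every other burst state, (12) gives

$$\mu_\tau\le\exp\big(-c_0Lg^2/(16n)\big)=T^{-2}.$$

Fix $\tau\in I'$. Let $\tilde{\mathbb P}$ follow $\mathbb P_\tau$ up to $t_0$, and the ideal rounds of hypothesis $i$ afterwards. Coupling round by round shows that the two laws, up to time $T$, differ by at most $1/T$ in total variation.

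For round $k$, starting at time $t$ with probe $j$, put

$$\ell_k=\mathbb I\{x_{t+1}=b_j^+\}\big(\hat s_j-\tfrac12\mathbb I\{i=j\}\big)^2\in[0,1].$$

On every trajectory, $R_T\ge\sum_k\ell_k-2HT^{-2}\ge\sum_k\ell_k-1$.

Under $\tilde{\mathbb P}$, the conditional mean of $\ell_k$ before the probe is chosen equals the cost of the round. Since $e^{-y}\le1-y/2$ on $[0,1]$, the total cost $C$ satisfies $\tilde{\mathbb E}\exp(C/2-\sum_k\ell_k)\le1$. We also have $\tilde{\mathbb E}e^{-C/r}\le7\alpha$. Two applications of Markov's inequality give

$$\tilde{\mathbb P}\Big(\sum_k\ell_k<r/4\Big)\le\tilde{\mathbb P}(C<r)+e^{-r/4}\le7e\alpha+e^{-r/4}.$$

As $7e<20$, (14) follows. ∎

The theorems follow by joining infinitely many stages.

*Proof of Theorem 1.* We construct stages $h=1,2,\dots$ in mode A, together with nested cubes $I_h$, starting from $I_0=[1,2]^{n-1}$.

At stage $h$, put $\alpha=2^{-h}$. By continuity, $I_{h-1}$ contains a cube $I$ satisfying the total variation condition of Lemma 2. For a large even $T$, put $N=\lceil15\Lambda/\alpha\rceil$, and take the $\tau_j$ from a regular grid in $I$. As $T\to\infty$, with constants depending on the stage,

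$$N\asymp S(T)+\log T,\qquad g\asymp N^{-1/(n-1)},\qquad L\asymp N^{2/(n-1)}\log T.\tag{15}$$

In particular, $N$ and $L$ are $T^{o(1)}$. Take $p=L^{-\eta-h}$ and

$$r=\frac{\alpha\sqrt{qH}}{100N^{3/2}}=T^{1/2-o(1)}.$$

Choose $T=T_h$ so large that $r/4-1\ge T^{1/2-1/h}$ and $e^{-r/4}+1/T\le\alpha$. Lemma 2 gives a rule and a cube $I_h\subset I_{h-1}$ such that

$$\mathbb P_\tau\big(R_{T_h}<T_h^{1/2-1/h}\big)\le21\cdot2^{-h}\qquad\text{for all }\tau\in I_h .$$

Later stages do not affect this event. By compactness there is $\tau^*\in\bigcap_hI_h$. For $\theta^*=\theta(\tau^*)$, the Borel–Cantelli lemma gives (2).

By (13), during stage $h$ the conditional moment of order $\eta'$ is at most

$$(9\sqrt n)^{\eta'}+2(2\sqrt n)^{\eta'}L^{\eta'-\eta-h}.$$

The last power of $L$ is at most $1$ at all but finitely many stages, and at all stages if $\eta'=\eta$. This proves the moment claims.

For the final statement, take instead $p=L^{-\eta}\exp(-(2\sqrt nL)^\gamma)$. By (15), $L=O\big((\log T)^{1+2\nu/(n-1)}\big)$, so $L^\gamma=o(\log T)$. Hence $p=T^{-o(1)}$, and the argument above applies unchanged. The exponential moment is bounded by (13). ∎

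**Remark 4.** A single stage with $t_0=0$, $\alpha=1/100$ and $p=L^{-\eta}$ gives a finite-horizon bound for any memory. For every deterministic predictor and every large even $T$, some system has

$$\mathbb ER_T\ge c\sqrt T\,\big(S(T)+\log T\big)^{-\frac32-\frac{\eta}{n-1}}(\log T)^{-\eta/2}-c',$$

where $c,c'>0$ depend only on $n$, $D$ and $\eta$.

*Proof of Theorem 2.* We change the rounds and keep the rest of the construction. For $\tau\in[1,2]$, let $A=0$ and $B=c_0[1,\,2\tau,\,-\tau^2]$, with $c_0$ small enough for Assumption 1. Let $x_0$ be standard normal. A round with probe $j$ applies the inputs

$$u_t=[\,g^2/4-\tau_j^2,\ \tau_j,\ 1\,]^\top,\qquad u_{t+1}=0 .$$

Then $\|u_t\|\le5$ and $Bu_t=c_0\big(g^2/4-(\tau-\tau_j)^2\big)$. The conditional means are Lipschitz in $\tau$, so the law of any finite trajectory is continuous in total variation.

At even times, $x_t$ is standard normal and independent of the earlier data. We therefore take $\omega=\zeta_t$ and count the draw of $x_t$ as part of the round.

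Choose $N$ as before and $g\asymp1/N$. Put $a=c_0g^2/4$ and $q=a^2/2$. Since $N\ge\log H$, we have $a\log T\le1/20$ for large $T$.

In the ideal round, $x_{t+1}$ has law $\mathcal N(a\,\mathbb I\{i=j\},1)$ conditioned on $|x_{t+1}-a/2|\le\log T$. The two normal laws give this interval equal mass. Their likelihood ratio on it is therefore $e^{a(x-a/2)}$, and

$$|e^{a(x-a/2)}-1|\le1.1\,a\,|x-a/2|\le\tfrac1{16}.$$

The conditioning decreases the second moment of $x-a/2$, so the $\chi^2$-divergence is at most $1.21a^2(1+a^2/4)\le4q$.

Let $\hat s$ be $\hat x_{t+1}$ clipped to $[0,1]$. Put $\ell_k=(\hat s-a\,\mathbb I\{i=j\})^2$, and let $c_{ij}$ be its mean over $x_t$. Then $c_{ij}+c_{jj}\ge a^2/2=q$ for $i\ne j$, so (3) holds.

Let $\tau$ lie in a small enough interval around $\tau_i$. The true conditional mean of $x_{t+1}$ is $0$ for $j\ne i$, and is within $T^{-2}$ of $a$ for $j=i$. For large $T$, a true and an ideal round thus differ by at most $2T^{-2}$ in total variation, and $R_T\ge\sum_k\ell_k-1$.

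Together with (3), these are the only properties of the rounds used to derive (14). Since $q=T^{-o(1)}$, the nested construction of Theorem 1 gives (2). ∎

*Proof of Theorem 3.* Put $b=(n-1)/(2(n-1+\eta))$. Run the construction of Theorem 1 in mode B, with $N=\lceil T^b\rceil$ and $p=L^{-\eta}$. Then $L=T^{2b/(n-1)+o(1)}$ and $\Lambda=T^{o(1)}$, so

$$N/\Lambda^2=T^{b-o(1)},\qquad qH/N=T^{1-b-2b\eta/(n-1)-o(1)}=T^{b-o(1)}.$$

Thus (5) allows $r=T^{b-o(1)}$. Lemma 2 gives nested cubes on which $\mathbb P_\tau(R_{T_h}<T_h^{b-1/h})\le21\cdot2^{-h}$, and the Borel–Cantelli lemma gives $\kappa\ge b$ a.s. Assumption 2 follows from (13). The probes are independent and uniform, so the states form a Markov chain independent of the seed. ∎

## V. CONCLUSIONS

This paper has identified the cost of unbounded outputs in recursive prediction of sigmoid recurrent systems without excitation. For deterministic predictors with subpolynomial memory the optimal regret exponent is $1/2$, and a gradient recursion attains it. In the worst case, no Newton-type gain improves this exponent, although larger memory does.

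Several questions remain. We do not know whether the exponent in Theorem 3 is sharp, or exactly how much memory removes the barrier for a given noise tail. Our construction also does not cover the scalar case $n=m=1$.

## APPENDIX

**Lemma 3** (Hanson–Wright, [24]). *Let $\xi$ have independent centered entries bounded by $1$. There is an absolute constant $c>0$ such that, for every matrix $M\ne0$ and every $y\ge1$,*

$$\mathbb P\big(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|\ge y\|M\|\big)\le2e^{-cy}.$$

**Lemma 4** ([22]). *Let $f_t$ be adapted, and let $v_t$ be a martingale difference sequence with $\sup_t\mathbb E[|v_{t+1}|^\beta\mid\mathcal F_t]<\infty$ a.s., where $0<\beta\le2$. Put $s_T=\sum_{t<T}|f_t|^\beta$. Then, for every $\varepsilon>0$,*

$$\sum_{t<T}f_tv_{t+1}=O\big(s_T^{1/\beta}\log^{1/\beta+\varepsilon}(s_T+e)\big)\quad\text{a.s.}$$

**Lemma 5** (Robbins–Siegmund, [23]). *Let $V_t,X_t,Y_t$ be nonnegative and adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-X_t+Y_t$. If $\sum_tY_t<\infty$ a.s., then $\sum_tX_t<\infty$ a.s.*

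**Lemma 6** (Vovk–Azoury–Warmuth, [25, Theorem 11.8]). *Let $|y_t|\le L$ and $\hat y_t=\phi_t^\top(I+\sum_{k\le t}\phi_k\phi_k^\top)^{-1}\sum_{k<t}y_k\phi_k$. For every vector $\vartheta$ and every horizon,*

$$\sum_t(\hat y_t-y_t)^2-\sum_t(\vartheta^\top\phi_t-y_t)^2\le\|\vartheta\|^2+L^2\log\det\Big(I+\sum_t\phi_t\phi_t^\top\Big).$$

**Lemma 7** (Bernstein, [26, Theorem 8.2]). *Let $f$ be analytic with $|f|\le1$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Then some polynomial of degree at most $K$ is within $2\rho^{-K}/(\rho-1)$ of $f$ on $[-1,1]$.*

*Proof of Proposition 1.* (i) Apply Lemma 4 to $\|w_{t+1}\|^2-\mathbb E[\|w_{t+1}\|^2\mid\mathcal F_t]$ with $\beta=\min\{\eta/2,2\}$. This gives $\sum_{t\le T}\|w_t\|^2=O(T)$ a.s. Since $\|z_t\|=O(1+\|w_t\|)$, we get $\sum_{t<T}\|z_t\|^2=O(T)$. Summing over dyadic blocks shows that $\sum_ta_t^2\|z_t\|^2<\infty$ a.s.

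Put $V_t=\|\hat\theta_t-\theta^*\|^2$, $\psi_t=\sigma(\theta^*\tilde z_t)-\hat x_{t+1}$ and $e_t=\sigma(\theta^*z_t)-\sigma(\theta^*\tilde z_t)$. Assumption 4 gives

$$\psi_t^\top(\theta^*-\hat\theta_t)\tilde z_t\ge\|\psi_t\|^2,\qquad \|\psi_t+e_t\|^2\le n,\qquad \|e_t\|\,\|\tilde z_t\|=O(1/t).$$

The projection is nonexpansive. Rounding stays inside the ball and changes $V_{t+1}$ by $O(t^{-2})$. Therefore

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-2a_t\|\psi_t\|^2+a_t^2\|z_t\|^2\big(n+\mathbb E[\|w_{t+1}\|^2\mid\mathcal F_t]\big)+O(t^{-3/2}).$$

Lemma 5 and Kronecker's lemma give $\sum_{t<T}\|\psi_t\|^2=o(\sqrt T\log T)$ a.s. Finally, $\|z_t\|=O(\sqrt t)$, so the truncation is eventually inactive and $\|e_t\|=O(t^{-2})$.

(ii) We treat each coordinate $l$ separately and restart on each epoch $T\le t<2T$, where $T$ is a power of two. Put $L=L(2T)$ and $M=D\sqrt d\,L$.

The logistic function is analytic and bounded by $1$ on the strip $|\operatorname{Im}x|<\pi/2$. Lemma 7 with $\rho=1+1/M$ gives a polynomial $P$ of degree $K=O(L\log T)$ that is within $1/T$ of $\sigma$ on $[-M,M]$.

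On the cube $[-L,L]^d$, the polynomial $P((\theta^*z)^{(l)})$ is bounded by $2$. Expand it in the $J=(K+1)^d$ tensor Chebyshev polynomials of that cube. By orthogonality, the entries of its coefficient vector $\vartheta$ are bounded by $2^{d+1}$.

Let $\phi_t\in[-1,1]^J$ list these basis polynomials at $z_t$ clipped to the cube, rounded toward zero to multiples of $1/(JT)$. Let $y_t$ be $x_{t+1}^{(l)}$ clipped to $[-L,L]$ and rounded toward zero to a multiple of $1/T$. Use the predictor of Lemma 6. Its two sums and the last feature vector can be stored exactly in $O(J^2\log T)$ bits.

In all late epochs the clipping is inactive, so

$$\vartheta^\top\phi_t=\sigma\big((\theta^*z_t)^{(l)}\big)+O(1/T),\qquad y_t=\vartheta^\top\phi_t+w_{t+1}^{(l)}+O(1/T).$$

Put $f_t=\hat y_t-\vartheta^\top\phi_t$. On every initial segment of such an epoch, Lemma 6 gives

$$\tfrac12\sum_tf_t^2\le2\sum_tf_tw_{t+1}^{(l)}+O(L^2J\log T).$$

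Sum this over the epochs. By Lemma 4, the martingale term is $o(\sum_tf_t^2)+O(1)$ a.s. Hence $R_T=O\big((L(2T)\log T)^{d+2}\big)$ a.s. ∎
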